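# Replacing Strong Monotonicity by a Known Error Bound in Bilevel Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study bilevel systems of equilibrium problems in real Hilbert spaces whose upper level may have many solutions and need not be strongly monotone, even on the lower-level solution set $\Omega$. We assume that a solution exists, that the bifunctions are convex in the second variable and satisfy a norm-continuity condition, and that the lower level is pseudomonotone with respect to $\Omega$. If the upper level is pseudomonotone on $\Omega$ with respect to its solution set and has a known error bound on $\Omega$, a shrinking projection algorithm converges strongly to the solution nearest to a prescribed point. The error bound can be replaced by convergent estimates of one number, the distance from that point to the solution set. In separable spaces, an exhaustive method converges strongly to some solution under a known error bound, with no monotonicity of the upper level. Finally, for problems in $\ell^2$ with an error bound from a given family of concave functions, a deterministic strongly convergent method exists if and only if the family tends to zero uniformly at the origin. Our methods solve convex programs with growing numbers of constraints, and no rate is claimed.

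**Keywords:** bilevel system of equilibrium problems; shrinking projection method; error bound; nonmonotone bifunction; strong convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $I=\{1,\dots,N\}$. For a bifunction $h:C\times C\to\mathbb R$ with $h(x,x)=0$ and a set $D\subseteq C$, write
$$SEP(h,D)=\{x\in D: h(x,y)\ge0\ \text{ for all }y\in D\}.$$
Given bifunctions $f$ and $g_i$, $i\in I$, the bilevel system of equilibrium problems is the following:
$$\text{Find } x^*\in\Omega=\bigcap_{i\in I}SEP(g_i,C)\ \text{ such that } f(x^*,y)\ge0\ \text{ for all }y\in\Omega. \tag{1}$$
Its solution set is $\Omega^*=SEP(f,\Omega)$. The case $N=1$ goes back to Chadli et al. [2] and Moudafi [3].

Plubtieng and Yuying [1] solved (1) by the inertial subgradient extragradient iteration
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n^i=\operatorname{argmin}\{\lambda_n^ig_i(w_n,y)+\frac12\|y-w_n\|^2:y\in C\},\\
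z_n^i=\operatorname{argmin}\{\lambda_n^ig_i(y_n^i,y)+\frac12\|y-w_n\|^2:y\in H_n^i\},\\
z_n=\sum_i\eta_n^iz_n^i,\qquad x_{n+1}=z_n-\alpha_n\gamma v_n,\qquad v_n\in\partial_2f(z_n,z_n).
\end{cases}\tag{2}$$
Here $H_n^i=\{x:\langle w_n-\lambda_n^is_n^i-y_n^i,x-y_n^i\rangle\le0\}$ with $s_n^i\in\partial_2g_i(w_n,y_n^i)$. The parameters satisfy $\theta_n\ge0$, $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$, and the stepsizes $\lambda_n^i>0$ are nonincreasing. Their Theorem 1 gives strong convergence when $f$ is $\beta$-strongly monotone on $H$, the map $x\mapsto\partial_2f(x,x)$ is $L$-Lipschitz and $0<\gamma<2\beta/L^2$. It also requires each $g_i$ to be pseudomonotone with respect to its solution set, Lipschitz-type continuous and jointly weakly continuous. For $N=1$, a linesearch removes the Lipschitz-type condition [4].

Several works relax the assumptions on the upper level. For variational inequalities in $\mathbb R^n$, Cegielski et al. [5] need strong monotonicity only on a neighbourhood of the feasible set, together with a condition at infinity. For monotone operators at both levels, Samadi and Yousefian [6] estimate gap functions at averaged iterates. In Hilbert spaces, Boţ et al. [7] prove weak convergence of averages under a summability condition on the Fitzpatrick function of the lower-level operator. For nonconvex bilevel minimization, Cao et al. [8] seek stationary points. On the negative side, Zhang et al. [9] show that zero-respecting methods cannot approximate the optimal value of a convex bilevel problem within a prescribed number of steps.

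In this work we remove strong monotonicity and uniqueness while keeping strong convergence of the whole sequence. Under the continuity and lower-level assumptions of Section 2, and assuming $\Omega^*\neq\emptyset$, we prove the following.

- Let $f$ be pseudomonotone on $\Omega$ with respect to $\Omega^*$. Our algorithm converges to $P_{\Omega^*}u$ whenever it receives estimates converging to $\operatorname{dist}(u,\Omega^*)$. Given an error bound for the upper level on $\Omega$, it computes such estimates itself (Theorem 1). This covers every problem treated in [1] (Corollary 1).
- If $H$ is separable, a known error bound suffices for strong convergence to some solution, with no monotonicity of $f$ (Theorem 2).
- For families of concave error bounds in $\ell^2$, we determine exactly when a deterministic strongly convergent method exists (Theorem 3).

To our knowledge these results are new. They complement [6,7], which need no error bound for the upper level: we need no sharpness or summability condition on the lower level, and we obtain strong convergence without averaging.

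Several tools are borrowed. Shrinking projections are due to Takahashi et al. [10]. Accumulated linesearch cuts were used for single-level nonmonotone problems by Ye and He [11] and by Dinh and Kim [12]. The gap function is that of Mastroeni [13], and our error bound is a form of the modulus of regularity of Kohlenbach et al. [14]. The proof of Theorem 2 is a finite-injury argument in the sense of computability theory [15], and Theorem 3 uses a resisting oracle [16]. The new ingredient in Theorem 1 is a chain of relaxed upper-level cuts, rebuilt at each iteration, from which one point is selected by its distance to $u$.

## 2. Preliminaries

For a nonempty closed convex set $D$, the metric projection satisfies
$$\|q-P_Du\|^2\le\|q-u\|^2-\|P_Du-u\|^2\qquad(q\in D,\ u\in H).\tag{3}$$

We call $h:C\times C\to\mathbb R$ *admissible* if:

(i) $h(x,x)=0$, and $h(x,\cdot)$ is convex and continuous on $C$, for every $x\in C$;

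(ii) whenever $x_n\to x$ in $C$, we have $h(x_n,\cdot)\to h(x,\cdot)$ uniformly on bounded subsets of $C$.

An admissible bifunction is jointly continuous. For example, $\langle Fx,y-x\rangle+\varphi(y)-\varphi(x)$ is admissible if $F:C\to H$ is continuous and $\varphi$ is convex and continuous. Joint weak sequential continuity on $C\times C$ implies (ii). Indeed, if $\{y_n\}\subseteq C$ is bounded, then $h(x_n,y_n)-h(x,y_n)\to0$ along every subsequence on which $y_n$ converges weakly.

In this section $h$ is admissible, and $D\subseteq C$ is nonempty, closed and convex. For $x\in C$, put
$$Y_h^D(x)=\operatorname*{argmin}_{y\in D}\Big\{h(x,y)+\tfrac12\|y-x\|^2\Big\},\qquad G_h^D(x)=-\min_{y\in D}\Big\{h(x,y)+\tfrac12\|y-x\|^2\Big\}.$$
The first three lemmas are versions of standard facts, and we prove them for completeness.

**Lemma 1.** *Let $x\in D$.*

*(i) $G_h^D(x)\ge0$, with equality if and only if $x\in SEP(h,D)$. If $G_h^D(x)>0$, then $h(x,Y_h^D(x))<0$.*

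*(ii) If $h(y,x)\le0$ for all $y\in D$, then $x\in SEP(h,D)$.*

**Proof.** For $q\in D$ and $s\in(0,1]$, let $x_s=x+s(q-x)$.

(i) Only the implication from $G_h^D(x)=0$ to $x\in SEP(h,D)$ is not immediate. In this case $s\,h(x,q)\ge h(x,x_s)\ge-\frac{s^2}2\|q-x\|^2$. Divide by $s$ and let $s\to0$.

(ii) We have $0=h(x_s,x_s)\le(1-s)h(x_s,x)+s\,h(x_s,q)\le s\,h(x_s,q)$. Again divide by $s$ and let $s\to0$. □

Closed convex sets $D_n\subseteq C$ converge to $D$ in the sense of Mosco [17], written $D_n\xrightarrow{M}D$, if:

(M1) $\operatorname{dist}(q,D_n)\to0$ for every $q\in D$;

(M2) every weak limit of points $q_n\in D_n$, along any subsequence, belongs to $D$.

A decreasing sequence with nonempty intersection converges in this sense to its intersection.

**Lemma 2.** *Let $D_n\xrightarrow{M}D$, let $x_n\to x$ in $C$, and let $u\in H$. Then*
$$P_{D_n}u\to P_Du,\qquad Y_h^{D_n}(x_n)\to Y_h^D(x),\qquad G_h^{D_n}(x_n)\to G_h^D(x).$$

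**Proof.** Take either $\Psi_n=\Psi=\frac12\|\cdot-u\|^2$, or $\Psi_n=h(x_n,\cdot)+\frac12\|\cdot-x_n\|^2$ and $\Psi=h(x,\cdot)+\frac12\|\cdot-x\|^2$. These functions are $1$-strongly convex and continuous, and $\Psi_n\to\Psi$ uniformly on bounded subsets of $C$. Let $y_n$ minimize $\Psi_n$ on $D_n$, and let $y$ minimize $\Psi$ on $D$. By (M1), there are $q_n\in D_n$ with $q_n\to y$, so $\Psi_n(q_n)\to\Psi(y)$.

Suppose that $\|y_n-q_n\|\ge\varepsilon>0$ along a subsequence. Let $s_n\in[q_n,y_n]$ satisfy $\|s_n-q_n\|=\varepsilon$. By convexity, $\Psi_n(s_n)\le\Psi_n(q_n)$. Hence $m_n=(s_n+q_n)/2\in D_n$ satisfies
$$\Psi_n(m_n)\le\Psi_n(q_n)-\varepsilon^2/8.$$
The sequence $\{m_n\}$ is bounded, and by (M2) it has a weak cluster point $m\in D$. Weak lower semicontinuity gives $\Psi(m)\le\Psi(y)-\varepsilon^2/8$, a contradiction. Thus $y_n\to y$, and therefore $\Psi_n(y_n)\to\Psi(y)$. □

Let $x,y\in C$ with $h(x,y)<0$. We call $z=x+t(y-x)$ a *search point* of $(x,y)$ for $h$ if $t\in\mathcal T=\{\frac12,\frac14,\dots\}$ and
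$$h(z,y)\le\tfrac12h(x,y),\qquad h(x+s(y-x),y)\ge\tfrac12h(x,y)\quad\text{for all }s\in\mathcal T\text{ with } s>t.\tag{4}$$
Since $h(\cdot,y)$ is continuous, backtracking finds a search point in finitely many trials.

**Lemma 3.** *Let $h(x,y)<0$.*

*(i) Every search point $z$ of $(x,y)$ satisfies $h(z,x)>0$.*

*(ii) If $x_n\to x$, $y_n\to y$ and $z_n$ is a search point of $(x_n,y_n)$, then a subsequence of $\{z_n\}$ converges to a search point of $(x,y)$.*

**Proof.** (i) This follows from $0=h(z,z)\le(1-t)h(z,x)+t\,h(z,y)$ and $h(z,y)<0$.

(ii) Choose $s\in\mathcal T$ with $h(x+s(y-x),y)<\frac12h(x,y)$. The same strict inequality holds for $(x_n,y_n)$ when $n$ is large, so the corresponding steps satisfy $t_n\ge s$. Hence $t_n$ is constant along a subsequence, and (4) passes to the limit. □

We use the following assumptions on Problem (1).

**Conditions I**

(1) $f$ is admissible.

(2) $\Omega^*\ne\emptyset$.

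(3) $f(x,q)\le0$ for all $x\in\Omega$ and $q\in\Omega^*$.

**Conditions II**

(1) Each $g_i$ is admissible.

(2) $\Omega\neq\emptyset$, and $g_i(x,q)\le0$ for all $x\in C$, $q\in\Omega$ and $i\in I$.

By Lemma 1(ii), Conditions II give
$$\Omega=\{q\in C:g_i(x,q)\le0\text{ for all }x\in C,\ i\in I\},\tag{5}$$
so $\Omega$ is closed and convex. In the same way, $\Omega^*$ is closed and convex under Conditions I and II. Without Condition I(3), it is still closed. We write $G=G_f^\Omega$. By Lemma 2, this function is continuous.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0)=0$. Problem (1) *has the error bound* $\omega$ if
$$\operatorname{dist}(x,\Omega^*)\le\omega(G(x))\qquad\text{for all }x\in\Omega.\tag{6}$$
This concerns only the restriction of $f$ to $\Omega\times\Omega$. Allowing the value $+\infty$ covers bounds that are valid only for small $G(x)$.

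For example, suppose that $f(x,P_{\Omega^*}x)\le-\beta\rho^\kappa$ for all $x\in\Omega$, where $\rho=\operatorname{dist}(x,\Omega^*)$, $\beta>0$ and $\kappa>1$. For $\rho>0$, test the minimum defining $G(x)$ at $x+\tau(P_{\Omega^*}x-x)$ with $\tau=\min\{1,\beta\rho^{\kappa-2}\}$. This gives $G(x)\ge\tau\beta\rho^\kappa/2$, so (6) holds with
$$\omega(s)=\max\big\{(2s/\beta)^{1/\kappa},\ (2s/\beta^2)^{1/(2\kappa-2)}\big\}.\tag{7}$$

## 3. Main Results

In this section we introduce the algorithm and prove its convergence. We then remove Condition I(3) and determine how much must be known about the error bound.

**The two-level shrinking projection algorithm (TSP Algorithm)**

**Initialization:** Choose $u\in H$. Set $\Omega_1=C$ and $n=1$.

**Step 1:** Set $D_0^n=\Omega_n$ and $k=0$.

**Step 2:** Compute
$$w_k^n=P_{D_k^n}u,\qquad y_k^n=Y_f^{\Omega_n}(w_k^n),\qquad G_k^n=G_f^{\Omega_n}(w_k^n).$$
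If $G_k^n=0$ or $k=n$, set $K_n=k$ and go to Step 4.

**Step 3:** Find a search point $z_k^n$ of $(w_k^n,y_k^n)$ for $f$, and set
$$D_{k+1}^n=\{q\in D_k^n:\ f(z_k^n,q)\le\tfrac12f(z_k^n,w_k^n)\}.$$
If this set is empty, set $K_n=k$ and go to Step 4. Otherwise increase $k$ by one and return to Step 2.

**Step 4:** Select $r_n\in[0,\infty]$. Let $x_n$ be a point among $w_0^n,\dots,w_{K_n}^n$ whose distance to $u$ is closest to $r_n$. If $r_n=\infty$, take any of them.

**Step 5:** Call $w_k^n$ and $y_k^n$, $0\le k\le K_n$, the *test points* of iteration $n$. For each test point $a$ and each $i\in I$ with $G_{g_i}^C(a)>0$, find a search point $b$ of $(a,Y_{g_i}^C(a))$ for $g_i$. Let $\Omega_{n+1}$ consist of all $q\in\Omega_n$ with $g_i(b,q)\le0$ for all these pairs $(i,b)$. Increase $n$ by one and return to Step 1.

When a modulus $\omega$ is given, we use the rule
$$r_n=\min_{0\le k\le K_n}\big\{\|w_k^n-u\|+\omega(G_k^n)\big\}.\tag{8}$$

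**Remark 1.** *The point $z_k^n$ need not lie in $\Omega$, so a cut in Step 3 may remove every solution. For this reason these cuts have a positive right-hand side and are discarded after each iteration. Only the cuts of Step 5 are kept. For bifunctions of the form $\langle Fx,y-x\rangle$, all cuts are half-spaces.*

By Condition II(2), we have $\Omega\subseteq\Omega_{n+1}\subseteq\Omega_n$. Hence the algorithm is well defined, and $\Omega_n\xrightarrow{M}\Omega_\infty:=\bigcap_n\Omega_n\supseteq\Omega$. We do not claim that $\Omega_\infty=\Omega$. Since the sets $D_k^n$ decrease in $k$, inequality (3) gives
$$\|w_l^n-w_k^n\|^2\le\|w_l^n-u\|^2-\|w_k^n-u\|^2\qquad(0\le k\le l\le K_n).\tag{9}$$
Under Conditions I and II, we write $p=P_{\Omega^*}u$ and $d=\|p-u\|$.

**Lemma 4.** *Let Condition I(1) and Conditions II hold. Let $a_n$ be a test point of iteration $n$. If $a_n\to a\in\Omega_\infty$ along an infinite set of indices, then $a\in\Omega$.*

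**Proof.** Suppose that $a\notin SEP(g_i,C)$ for some $i$. By Lemmas 1 and 2, we have $G_{g_i}^C(a_n)>0$ for large $n$ in the given set, $Y_{g_i}^C(a_n)\to Y_{g_i}^C(a)$, and $g_i(a,Y_{g_i}^C(a))<0$. By Lemma 3, a subsequence of the search points $b_n$ from Step 5 converges to a point $b$ with $g_i(b,a)>0$. However, $a\in\Omega_{n+1}$ gives $g_i(b_n,a)\le0$, and hence $g_i(b,a)\le0$. This is a contradiction. □

**Lemma 5.** *Let Conditions I and II hold, let $\mathcal N\subseteq\mathbb N$ be infinite, and let $\varepsilon>0$. There are an index $k$, points $w_0,\dots,w_k\in\Omega$ and an infinite set $\mathcal N'\subseteq\mathcal N$ such that $K_n\ge k$ for $n\in\mathcal N'$,*
$$w_j^n\to w_j\quad\text{and}\quad G_j^n\to G(w_j)\quad\text{along }\mathcal N'\qquad(0\le j\le k),$$
*and $\|w_k-p\|\le\varepsilon$, $G(w_k)\le\varepsilon$.*

**Proof.** We construct infinite sets $\mathcal N=\mathcal N_0\supseteq\mathcal N_1\supseteq\cdots$ and points $w_k,y_k,z_k\in\Omega$. Here $z_k$ will be a search point of $(w_k,y_k)$ for $f$, and $z_k^n\to z_k$ along $\mathcal N_{k+1}$. Put
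$$\eta_j=\tfrac12f(z_j,w_j),\qquad D_k=\{q\in\Omega_\infty:f(z_j,q)\le\eta_j\text{ for all }j<k\}.$$
By Lemma 3(i) and Condition I(3), we have $f(z_j,p)\le0<\eta_j$. In particular, $p\in D_k$. The induction hypothesis is
$$K_n\ge k\ \text{ for }n\in\mathcal N_k,\qquad D_k^n\xrightarrow{M}D_k\ \text{ along }\mathcal N_k.\tag{10}$$
It holds for $k=0$. We divide the rest of the proof into three steps.

*Step 1: Limits at depth $k$.* Assume (10), and take limits along $\mathcal N_k$. By Lemma 2, $w_k^n\to w_k:=P_{D_k}u\in\Omega_\infty$. Lemma 4 then gives $w_k\in\Omega$. By Lemma 2 again,
$$y_k^n\to y_k:=Y_f^{\Omega_\infty}(w_k),\qquad G_k^n\to G_f^{\Omega_\infty}(w_k).$$
The points $y_k^n$ are also test points, so $y_k\in\Omega$. A minimizer over $\Omega_\infty$ that lies in $\Omega$ is a minimizer over $\Omega$. Therefore $y_k=Y_f^\Omega(w_k)$ and $G_k^n\to G(w_k)$.

Since $p\in D_k$, we have $\|w_k-u\|\le d$. If $G(w_k)=0$, then $w_k\in\Omega^*$, so $w_k=p$, and the lemma holds with $\mathcal N'=\mathcal N_k$. We may therefore assume that $G(w_k)>0$ at every depth.

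*Step 2: Passage to depth $k+1$.* For large $n\in\mathcal N_k$, we have $G_k^n>0$ and $n>k$, so $z_k^n$ and $D_{k+1}^n$ are defined. By Lemma 3(ii), there is an infinite set $\mathcal N_{k+1}\subseteq\mathcal N_k$ along which $z_k^n$ converges to a search point $z_k$ of $(w_k,y_k)$. Since $\Omega$ is convex, $z_k\in\Omega$. Along $\mathcal N_{k+1}$,
$$\eta_j^n:=\tfrac12f(z_j^n,w_j^n)\to\eta_j\qquad(j\le k).$$

To check (M2), let $q_n\in D_{k+1}^n$ converge weakly to $q$ along a subsequence. Then $q\in\Omega_\infty$, and admissibility gives
$$f(z_j,q)\le\liminf f(z_j,q_n)=\liminf f(z_j^n,q_n)\le\eta_j\qquad(j\le k).$$
Thus $q\in D_{k+1}$.

To check (M1), let $q\in D_{k+1}$ and $s\in(0,1]$. The point $q_s=(1-s)q+sp\in\Omega_\infty$ satisfies
$$f(z_j,q_s)\le(1-s)\eta_j<\eta_j\qquad(j\le k).$$
Hence $q_s\in D_{k+1}^n$ for large $n\in\mathcal N_{k+1}$. Letting $s\to0$ proves (M1).

In particular, $D_{k+1}^n\neq\emptyset$ for large $n\in\mathcal N_{k+1}$. After deleting finitely many indices, (10) holds for $k+1$.

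*Step 3: We show that $w_k\to p$ and $G(w_k)\to0$.* The sets $D_k$ decrease and contain $p$. By Lemma 2, $w_k$ converges to a point $\bar w\in\bigcap_kD_k$. Moreover, $\bar w\in\Omega$, $\|\bar w-u\|\le d$, $y_k\to Y_f^\Omega(\bar w)$ and $G(w_k)\to G(\bar w)$.

Suppose that $G(\bar w)>0$. By Lemmas 1 and 3, a subsequence of $\{z_k\}$ converges to a point $\bar z$ with $f(\bar z,\bar w)>0$. Since $\bar w\in D_{k+1}$, we have
$$f(z_k,\bar w)\le\tfrac12f(z_k,w_k).$$
In the limit, $f(\bar z,\bar w)\le\frac12f(\bar z,\bar w)$, which is impossible. Hence $G(\bar w)=0$, so $\bar w\in\Omega^*$ and $\bar w=p$. It remains to take $k$ large and $\mathcal N'=\mathcal N_k$. □

**Theorem 1.** *Let Conditions I and II hold, and let $\{x_n\}$ be generated by the TSP Algorithm.*

*(i) If $\delta=\limsup_n|r_n-d|$ is finite, then*
$$\limsup_{n\to\infty}\|x_n-p\|^2\le4\delta(d+\delta).$$
*In particular, $r_n\to d$ implies $x_n\to p$ strongly.*

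*(ii) If Problem (1) has the error bound $\omega$ and $r_n$ is given by (8), then $r_n\to d$. Consequently, $x_n$ converges strongly to $p=P_{\Omega^*}u$.*

**Proof.** We divide the proof into three steps.

*Step 1: The chain approaches $p$.* Let $v_n$ be a point nearest to $p$ among $w_0^n,\dots,w_{K_n}^n$. If $\|v_n-p\|>2\varepsilon$ on an infinite set $\mathcal N$, then Lemma 5 gives a contradiction. Hence $v_n\to p$.

*Step 2: Proof of (i).* For large $n$, the number $r_n$ is finite, and the choice of $x_n$ gives
$$\big|\|x_n-u\|-r_n\big|\le\big|\|v_n-u\|-r_n\big|.$$
Therefore
$$\big|\|x_n-u\|-d\big|\le\big|\|v_n-u\|-d\big|+2|r_n-d|,$$
and the upper limit of the left-hand side is at most $2\delta$. By (9),
$$\|x_n-v_n\|^2\le\big|\|x_n-u\|^2-\|v_n-u\|^2\big|.$$
The upper limit of the right-hand side is at most $2\delta(2d+2\delta)$. Since $v_n\to p$, this proves (i).

*Step 3: Proof of (ii).* Let $\mathcal N$ be infinite and $\varepsilon>0$. Take $k$, $w_0,\dots,w_k$ and $\mathcal N'$ from Lemma 5, and take limits along $\mathcal N'$. The $k$-th term in (8) gives
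$$\limsup r_n\le\|w_k-u\|+\omega(G(w_k))\le d+\varepsilon+\omega(\varepsilon).$$

For the lower bound, consider first $j\le k$. Since $w_j\in\Omega$, inequality (6) shows that the $j$-th term in (8) converges to
$$\|w_j-u\|+\omega(G(w_j))\ge\|w_j-u\|+\operatorname{dist}(w_j,\Omega^*)\ge d.$$
For $j>k$, the $j$-th term is at least $\|w_k^n-u\|$ by (9), and $\|w_k^n-u\|\to\|w_k-u\|\ge d-\varepsilon$. Hence $\liminf r_n\ge d-\varepsilon$.

Thus every infinite set $\mathcal N$ has an infinite subset along which $\limsup|r_n-d|\le\varepsilon+\omega(\varepsilon)$. Since $\varepsilon$ is arbitrary, $r_n\to d$. Now apply (i). □

**Corollary 1.** *Let Conditions II hold. Suppose that $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ on $\Omega\times\Omega$ for some $\beta>0$. Suppose also that $f(x,y)\ge\langle Fx,y-x\rangle$ on $C\times C$ for a continuous map $F:C\to H$. Then (1) has a unique solution. The TSP Algorithm, applied to $\tilde f(x,y)=\langle Fx,y-x\rangle$ with (8) and the modulus (7) for $\kappa=2$, converges strongly to it.*

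**Proof.** The map $F$ is continuous and $\beta$-strongly monotone on the nonempty closed convex set $\Omega$. For such a map there is $p\in\Omega$ with $\langle Fp,y-p\rangle\ge0$ for all $y\in\Omega$ [18, Chapter III]. Hence $f(p,\cdot)\ge\tilde f(p,\cdot)\ge0$ on $\Omega$. Strong monotonicity shows that $f(x,p)$ and $\tilde f(x,p)$ are both at most $-\beta\|x-p\|^2$ for $x\in\Omega$. So $p$ is the only solution for either bifunction, and Theorem 1(ii) applies to $\tilde f$. □

The hypotheses of [1, Theorem 1] imply those of Corollary 1, with $Fx=\partial_2f(x,x)$, which is single-valued and continuous on $C$ under the Lipschitz assumption used there. The constant $L$ and the Lipschitz-type condition on $g_i$ play no role here.

To describe what can be achieved by any algorithm, we use the following notion. A *method* knows $C$, $N$ and $f$. In round $n$ it chooses a point $a_n\in C$, receives the functions $g_i(a_n,\cdot)$, $i\in I$, and produces an output. Its choices are arbitrary deterministic functions of the answers received so far. The iteration (2) and the TSP Algorithm are methods in this sense, since they use finitely many such functions per iteration and can repeat their last output in between.

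**Corollary 2.** *Fix $u\in H$ and any class of problems satisfying Conditions I and II. There is a method whose outputs converge strongly to $P_{\Omega^*}u$ on the whole class if and only if there is a method whose outputs converge to the number $\operatorname{dist}(u,\Omega^*)$ on the whole class.*

**Proof.** Given the first method, output the distances of its points to $u$. Given the second, run it alongside the TSP Algorithm, use the absolute values of its outputs as $r_n$, and apply Theorem 1(i). □

We next drop Condition I(3). The set $\Omega^*$ may then be nonconvex. The method below is an exhaustive search, and its purpose is to show that monotonicity of $f$ is not needed for solvability.

**Theorem 2.** *Let $H$ be separable and let $\omega$ be a modulus. There is a method whose outputs converge strongly to a point of $\Omega^*$ for every problem that satisfies Conditions I(1), I(2) and II and has the error bound $\omega$.*

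**Proof.** *Step 1: Approximation of the data.* Let $\{c_j\}_{j\ge1}$ be dense in $C$. In round $n$, query $c_n$ and set
$$E_n=\{q\in C:g_i(c_j,q)\le0\text{ for all }i\in I,\ j\le n\}.$$
By (5) and continuity, these sets decrease to $\Omega$. Put $q_j^n=P_{E_n}c_j$ and $\rho_j^n=\omega(G_f^{E_n}(q_j^n))$. By Lemma 2 and (6),
$$q_j^n\to q_j:=P_\Omega c_j,\qquad \rho_j^n\to\rho_j:=\omega(G(q_j))\ge\operatorname{dist}(q_j,\Omega^*).$$
The points $q_j$ are dense in $\Omega$. Since $\omega\circ G$ is continuous on $\Omega$ and vanishes on $\Omega^*$, every point of $\Omega^*$ is a limit of points $q_j$ for which $\rho_j\to0$.

*Step 2: The method.* In round $n$ we build a list of indices, filling the positions $k=0,1,\dots,n$ in order. The *score* of an index $j$ is $\rho_j^n$ in position $0$. In position $k\ge1$, it is
$$2^k\max\big\{\rho_j^n,\ \tfrac18\|q_j^n-q_l^n\|\big\},$$
where $l$ is the index just placed in position $k-1$.

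If the previous list has an entry in position $k$ whose present score is at most $2$, we *keep* it. Otherwise we *admit* the least $j\le n$ with score at most $1$. If there is none, the list ends. The output is $x_n=q_j^n$, where $j$ is the last entry of the list, or $j=1$ if the list is empty.

*Step 3: Each position is eventually filled by a constant index $j_k$.* Assume this for all positions before $k$. Then the score of each index in position $k$ has a limit in $[0,\infty]$.

Some index $j^*$ has limiting score less than $1$. For $k=0$, this follows from Step 1 and $\Omega^*\ne\emptyset$. For $k\ge1$, the index $j_{k-1}$ has limiting score at most $2$, so $\operatorname{dist}(q_{j_{k-1}},\Omega^*)\le4\cdot2^{-k}$. By Step 1, there is $j^*$ with $\rho_{j^*}<2^{-k}$ and $\|q_{j^*}-q_{j_{k-1}}\|<8\cdot2^{-k}$, as required.

For large $n$, position $k$ is therefore filled, and any admitted index is at most $j^*$. If there were infinitely many admissions, some index would be admitted infinitely often. Its limiting score would be at most $1$, so after a sufficiently late admission it would be kept forever. This contradiction proves the claim.

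*Step 4: Convergence.* The limiting scores give
$$\|q_{j_k}-q_{j_{k-1}}\|\le16\cdot2^{-k},\qquad\operatorname{dist}(q_{j_k},\Omega^*)\le2\cdot2^{-k}.$$
Since $\Omega^*$ is closed, $q_{j_k}$ converges to some $q\in\Omega^*$, with $\|q_{j_k}-q\|\le16\cdot2^{-k}$. Every entry of every list has score at most $2$. Hence, for fixed $k$ and large $n$, we have $\|x_n-q_{j_k}^n\|\le16\cdot2^{-k}$. It follows that $\limsup_n\|x_n-q\|\le32\cdot2^{-k}$ for every $k$. □

The last theorem shows that the existence of an error bound is not enough: some bound must be known.

**Theorem 3.** *Let $C=H=\ell^2$, and let $W$ be a nonempty family of finite-valued concave moduli. Let $\mathcal P(W)$ be the class of problems that satisfy Conditions I(1), I(2) and II and have some error bound $\omega\in W$. There is a method that converges strongly to a solution of every problem in $\mathcal P(W)$ if and only if*
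$$\lim_{s\downarrow0}\ \sup_{\omega\in W}\omega(s)=0.\tag{11}$$
*If (11) fails, every method fails on a problem in $\mathcal P(W)$ with $N=1$, $f(x,y)=\langle Fx,y-x\rangle$ and $g_1(x,y)=\langle Ax,y-x\rangle$, where:*

- *$F$ is affine, $1$-Lipschitz and strictly monotone on $H$, and strongly monotone on $\Omega$;*
- *$A$ is monotone, $1$-Lipschitz and sequentially weak-to-strong continuous.*

**Proof.** The function $\omega_*=\sup_{\omega\in W}\omega$ is nondecreasing and subadditive. If (11) holds, it is finite and continuous, so it is a modulus. Theorem 2 then applies with $\omega_*$.

Suppose that (11) fails, and choose $r$ with $0<r<\lim_{s\downarrow0}\omega_*(s)$. Let $e_0,e_1,\dots$ be the standard basis, and write $x^{(j)}=\langle x,e_j\rangle$. Define
$$Tx=\sum_{j\ge0}2^{-j}x^{(j)}e_j,\qquad Fx=\sum_{j\ge0}2^{-j}(x^{(j)}-2r)e_j.$$
The operator $T$ is compact, injective and self-adjoint, with norm $1$. Fix a method. Call a sequence $\{m_k\}$ a *schedule* if $m_1=1$ and $m_{k+1}\in\{m_k,k+1\}$ for all $k$. A schedule is either eventually constant or tends to infinity.

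*Step 1: The answers for a given schedule.* Set $J_0=[0,1]$. In round $k$, the method queries $a_k$. Put $\xi_k=Ta_k$. Let $J_k$ be the closed left third of $J_{k-1}$ if that interval does not contain $\xi_k^{(0)}$, and the closed right third otherwise. Define
$$B_k=\big\{\xi:\ \xi^{(0)}\in J_k,\quad 0\le\xi^{(j)}\le r2^{-j}\ \ (j\ge1),\quad \xi^{(j)}=0\ \ (1\le j\le k,\ j\ne m_k)\big\}.$$
These sets are nonempty, closed, convex and decreasing, and $\xi_k\notin B_k$.

We choose $\varepsilon_k\in(0,1]$ recursively and put
$$\Phi_k=\max_{j\le k}\varepsilon_j\operatorname{dist}^2(\cdot,B_j),\qquad v_k=\operatorname{prox}_{\Phi_k}(\xi_k).$$
Here $\varepsilon_k$ is the largest number in $(0,1]$ such that
$$\varepsilon_k\operatorname{dist}^2(v_j,B_k)\le\Phi_j(v_j)\qquad\text{for all }j<k.\tag{12}$$
Such a number exists because $\Phi_j(v_j)>0$ for each $j$. Indeed, if $\Phi_j(v_j)=0$, then $v_j\in B_j$ and $0\le\Phi_j\le\|\cdot-v_j\|^2$. Thus $\partial\Phi_j(v_j)=\{0\}$, which gives $\xi_j=v_j\in B_j$, a contradiction.

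The answer in round $k$ is the function $y\mapsto\langle T(\xi_k-v_k),y-a_k\rangle$. The first $k$ answers depend only on $m_1,\dots,m_k$.

*Step 2: These answers come from one bifunction.* Let $\{t\}=\bigcap_kJ_k$ and $\Phi=\sup_k\Phi_k$. Then $\Phi$ is convex and lower semicontinuous, $0\le\Phi\le\|\cdot-te_0\|^2$, and $\operatorname{argmin}\Phi=\bigcap_kB_k$. Define
$$Ax=T\big(Tx-\operatorname{prox}_\Phi(Tx)\big).$$
Since $\mathrm{Id}-\operatorname{prox}_\Phi$ is monotone and nonexpansive and $T$ is compact, $A$ has the stated properties.

We have $\Phi\ge\Phi_k$, and $\Phi(v_k)=\Phi_k(v_k)$ by (12). Hence $\operatorname{prox}_\Phi(\xi_k)=v_k$. So the answers in Step 1 are exactly the functions $g_1(a_k,\cdot)$. Moreover,
$$\Omega=A^{-1}(0)=T^{-1}\Big(\bigcap_kB_k\Big),$$
and Conditions II hold because $A$ is monotone and continuous.

*Step 3: The problem belongs to $\mathcal P(W)$.* If $m_k\to\infty$, then $\Omega=\Omega^*=\{te_0\}$. In this case every modulus is an error bound, and $F$ is trivially strongly monotone on $\Omega$.

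If $m_k=m$ eventually, then $\Omega=\{te_0+\tau e_m:0\le\tau\le r\}$. On this segment $F$ is $2^{-m}$-strongly monotone, and the unique solution is $p=te_0+re_m$. For $x\in\Omega$ and $\rho=\|x-p\|\le r$, we have $f(x,p)\le-2^{-m}r\rho$. Testing at $x+2^{-m}(p-x)$ gives
$$G(x)\ge4^{-m}r\rho-\tfrac124^{-m}\rho^2\ge s_m\rho/r,\qquad s_m=\tfrac124^{-m}r^2.$$
Choose $\omega\in W$ with $\omega(s_m)\ge r$. By concavity, $\omega(G(x))\ge(\rho/r)\,\omega(s_m)\ge\rho$, which is (6).

*Step 4: The method fails for some schedule.* Suppose that its outputs $x_n$ converge strongly to the solution for every schedule. We build a schedule in blocks, the first of which starts at $m=1$.

Assume that $m_k$ has been fixed for $k<m$, and consider the continuation $m_k=m$ for all $k\ge m$. For this schedule, Step 3 gives $x_n^{(m)}\to r$. Hence $x_K^{(m)}>r/2$ for some $K\ge m$. Fix $m_k=m$ for $m\le k\le K$, and start the next block at $K+1$. Later choices do not change $x_K$.

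The resulting schedule tends to infinity, so the solution of its problem is $te_0$. However, $\|x_K-te_0\|>r/2$ at the end $K$ of every block. This contradiction completes the proof. □

## 4. Examples

In this section we give two examples that can be checked by hand. In both, $C=H=\ell^2$, $N=1$, $f(x,y)=\langle Fx,y-x\rangle$ and $g_1(x,y)=\langle Ax,y-x\rangle$.

**Example 1.** Let $0<a_j\le1/j$ for $j\ge3$, and put
$$Ax=\sum_{j\ge3}a_jx^{(j)}e_j,\qquad Fx=x^{(1)}e_0-x^{(0)}e_1-\sum_{j\ge3}x^{(j)}e_j.$$
Then $\Omega=\operatorname{span}\{e_0,e_1,e_2\}$ and $\Omega^*=\mathbb Re_2$. The map $F$ is not strictly monotone on $\Omega$, and it is not monotone on any neighbourhood of $\Omega$. Since $a_j\to0$, the sum $F+cA$ is not monotone for any $c>0$.

For $x\in\Omega$ and $q\in\Omega^*$, we have $f(x,q)=0$ and $G(x)=\frac12\operatorname{dist}^2(x,\Omega^*)$. Thus Theorem 1(ii) applies with $\omega(s)=\sqrt{2s}$, and the TSP Algorithm converges strongly to $u^{(2)}e_2$.

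In contrast, for any $\gamma>0$, $\lambda_1>0$ and $\{\alpha_n\}$ as in (2), the numbers $a_j$ can be chosen so that iteration (2) is unbounded. Start from $x_0=x_1=\sum_{j\ge3}2^{-j}e_j$. Here $H_n^1=H$, and for $j\ge3$,
$$x_{n+1}^{(j)}=(1+\gamma\alpha_n)(1-\lambda_na_j+\lambda_n^2a_j^2)\,w_n^{(j)}.$$
Choose $n_j$ with $2^{-j}\prod_{n=1}^{n_j}(1+\gamma\alpha_n/2)\ge j$. Then choose $a_j$ so small that
$$(1+\gamma\alpha_n)(1-\lambda_1a_j)\ge1+\gamma\alpha_n/2\qquad(n\le n_j).$$
If $n\le n_j$ and $x_n^{(j)}\ge x_{n-1}^{(j)}>0$, then $w_n^{(j)}\ge x_n^{(j)}$, and hence $x_{n+1}^{(j)}\ge(1+\gamma\alpha_n/2)x_n^{(j)}$. By induction, $\|x_{n_j+1}\|\ge j$ for every $j\ge3$.

**Example 2.** Let $Ax=\sum_{j\ge1}2^{-j}x^{(j)}e_j$ and $Fx=(\sin x^{(0)})e_0$. Then $\Omega=\mathbb Re_0$ and $\Omega^*=\pi\mathbb Ze_0$. No point $q\in\Omega$ satisfies $f(x,q)\le0$ for all $x\in\Omega$, so Condition I(3) fails. On $\Omega$ we have $G(x)=\frac12\sin^2x^{(0)}$, and therefore (6) holds with $\omega(s)=\frac\pi2\sqrt{2s}$. Theorem 2 applies.

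## 5. Conclusions

Under the continuity and lower-level assumptions of Section 2, a known error bound on $\Omega$ can replace strong monotonicity of the upper level in Problem (1). If $f$ is pseudomonotone on $\Omega$ with respect to $\Omega^*$, the TSP Algorithm converges strongly to the solution nearest to a given point. In separable spaces, strong convergence to some solution is possible without any monotonicity of $f$. For families of concave error bounds in $\ell^2$, condition (11) is necessary and sufficient for a convergent deterministic method to exist.

This generality has a cost. Our methods solve convex programs exactly, the number of constraints grows, and an iteration is more expensive than one of (2). We have proved no convergence rate and report no numerical experiments.
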